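# Statistical Dominance of Temporal-Difference Learning over Monte Carlo via Self-Dual Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether temporal-difference (TD) learning uses data more efficiently than Monte Carlo (MC) estimation is a long-standing question. We answer it for incremental tabular TD(λ) with an arbitrary constant step-size, when each episode is swept backward. On acyclic tasks this is ordinary online TD(λ). For every finite irreducible Markov reward process, the limiting covariance of the averaged estimate satisfies

$$\Sigma\preceq(1-\beta)\Sigma_*+\beta\Sigma_{\rm MC},\qquad \beta=\lambda^2+\alpha(1-\lambda)\le 1,$$

where $\Sigma_*$ is the optimal covariance and $\Sigma_{\rm MC}$ is that of every-visit MC. A finite-time version holds with no mixing-time factor. The steady-state error of the final iterate is also at most that of MC at every state. On acyclic tasks, count-based step-sizes keep the error within a factor $e^\varepsilon$ of MC at every sample size, and bring it within the same factor of optimal in the limit. The proofs rest on one observation: the adjoint of the TD recursion is the same recursion for the time-reversed chain.

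**Keywords:** Reinforcement learning, TD-learning, Monte Carlo methods, finite-time analysis, adjoint system, Lyapunov function

## 1. Introduction

TD-learning [1] updates a value estimate toward other estimates, whereas MC updates it toward observed returns. Experiments usually favor TD. Sutton [2] listed a proof of this advantage among the main open questions of reinforcement learning. Sutton and Barto [3, Section 6.2] also record the question as open, and note that even its formulation is unclear. General comparisons are known for batch TD, which solves an empirical model, and for vanishing step-sizes. A constant step-size injects additional noise at every bootstrapping step, and one might expect this noise to accumulate over the horizon.

In this paper, we show that it does not. We run TD and MC on the same episodes, with the same order of memory and computation, and prove three comparisons.

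1. **Final iterate.** At every state and every step-size $\alpha\in(0,1]$, the steady-state mean-squared error of TD(λ) is at most that of constant-α MC (Theorem 1).
2. **Averaged iterate.** TD(λ) removes at least the fraction $1-\beta$ of the gap between the MC covariance and the optimal covariance (Theorem 2). For $\lambda=0$ and $\alpha=0.1$ this is 90%, whatever the horizon, the number of states and the mixing time.
3. **Every sample size.** On acyclic tasks, count-based step-sizes give an unbiased estimate that is never more than a factor $e^\varepsilon$ worse than MC and is asymptotically optimal up to that factor (Theorem 3).

Our starting point is the work of Lee and Kim [4]. They treat tabular TD as a Schur-stable linear system, and study the final and averaged iterates through a matrix and its transpose. We find that along a trajectory the transposed system is itself a TD algorithm. A final-iterate bound for the reversed chain therefore yields an averaged-iterate bound for the original chain.

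The results concern tabular, on-policy evaluation. When states can repeat within an episode, the order of the updates matters: Section 8.3 shows that Theorem 2 fails for the online order.

## 2. Related works

Singh and Dayan [5] derived exact error recursions for TD and MC and evaluated them on examples. Kearns and Singh [6] and Pan and Schölkopf [7] analyzed a phased model with fresh independent samples from each state. The latter bound the asymptotic TD variance by the MC variance in that model.

Grünewälder and Obermayer [8] proved that batch TD is the optimal unbiased estimator on acyclic tasks. They also observed that incremental TD can be made unbiased there, and gave examples ruling out an unconditional ordering of TD and MC. Cheikhi and Russo [9] characterized the asymptotic advantage of batch TD. Mou and Qian [10] interpolated between batch TD and MC by bootstrapping only on a chosen set of states.

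Instance-dependent optimality is studied in [11, 12], and recent worst-case bounds for Markovian data include [13, 14]. The bias caused by a constant step-size under Markovian sampling is analyzed in [15].

Several of our tools have precedents. Backward replay is due to Lin [16], and its use to recover a martingale structure appears in [17]. Replacing an eligibility trace by its conditional mean is the idea of [18]. Pathwise quadratic potentials for TD appear in [19]. The step-sizes of Section 7 and their column-sum bound come from [20]. To our knowledge, the self-duality argument and the three comparisons are new.

## 3. Preliminaries

### 3.1. Notation

We write $e_s$ for a basis vector and $\mathbf 1$ for the all-ones vector. Vector inequalities are entrywise, and $\preceq$ is the semidefinite order. For a random variable, $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$.

### 3.2. Markov reward process

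A fixed policy $\pi$ induces a Markov chain $(s_t)$ with transition matrix $P$ on a finite set $\mathcal S$. The transition from $s_t$ to $s_{t+1}$ yields a reward $r_t$. Following [21], it also carries a discount $\gamma_t=\gamma(s_t,s_{t+1})\in[0,1]$.

**Assumption 1.**

1. $P$ is irreducible, with stationary distribution $d$. We put $D=\operatorname{diag}(d)$.
2. Given the states, the rewards are independent. The law of $r_t$ depends only on $(s_t,s_{t+1})$ and has finite variance.
3. $\gamma(u,v)<1$ for some $u,v$ with $P_{uv}>0$.
4. $\alpha\in(0,1]$ and $\lambda\in[0,1]$.

Define

$$A_{uv}=P_{uv}\gamma(u,v),\qquad B_{uv}=P_{uv}\gamma(u,v)^2,\qquad G=(I-A)^{-1}.$$

Both $A$ and $B$ are Schur stable by the Perron–Frobenius theorem. Let $V^\pi(s)$ and $\nu(s)$ be the mean and variance of the return $\sum_{t\ge0}\gamma_0\cdots\gamma_{t-1}r_t$ given $s_0=s$. The variables

$$\xi_t=r_t+\gamma_tV^\pi(s_{t+1})-V^\pi(s_t)$$

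have mean zero given $\mathcal F_t=\sigma(s_0,r_0,\dots,s_t)$. Denote their conditional variance by $\sigma^2(s_t)$. The centered return is $\sum_t\gamma_0\cdots\gamma_{t-1}\xi_t$, which gives Sobel's formula [22]

$$\nu=(I-B)^{-1}\sigma^2.$$

**Definition 1.** The chain starts at a fixed state $o$, and an *episode* is an excursion from $o$ back to $o$. The task is *episodic* if $\gamma(\cdot,o)=0$. An episodic task is *undiscounted* if all other discounts equal one. It is *acyclic* if every cycle of the transition graph passes through $o$.

In an episodic task, $o$ is the reset state. Every finite-horizon problem is acyclic once time is included in the state. A constant $\gamma<1$ gives the continuing problem of [4], now observed along one trajectory.

### 3.3. TD-learning

**Algorithm 1 (TD(λ) with backward sweeps).** Set $V\leftarrow V^{\rm in}$ and $U\leftarrow V^{\rm in}(o)$. After each episode, process its transitions $(s,r,s')$ from last to first:

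1. $Y\leftarrow r+\gamma(s,s')U$.
2. $U\leftarrow\lambda Y+(1-\lambda)V(s)$.
3. $V(s)\leftarrow V(s)+\alpha(Y-V(s))$.

The scalar $U$ is kept between episodes. After $n$ episodes, $V^{(n)}$ denotes the table, $N_n(s)$ the number of updates at $s$, and $\bar V_n(s)$ the mean of the targets $Y$ used at $s$. By step 3, $\bar V_n(s)$ differs from the mean of the pre-update iterates at $s$ by only $(V^{(n)}(s)-V^{\rm in}(s))/(\alpha N_n(s))$.

Three special cases identify the algorithm.

- If $\lambda=1$, then $Y$ is a return. Thus $V^{(n)}$ is constant-α every-visit MC and $\bar V_n$ is sample-average every-visit MC. In a continuing task, the returns are taken along the path defined in Section 4.
- If $\lambda=\alpha$, then $U$ in step 1 equals the current $V(s')$. This is TD(0) replayed in reverse.
- On an acyclic task, no state repeats within an episode, so $Y$ is the λ-return computed from the old table. After each episode, the table equals that of online TD(λ).

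## 4. Linear System Model of TD-learning

Concatenate episodes $n,n-1,\dots,1$, each in its natural order. Episodes are i.i.d., so the resulting path $s_0,\dots,s_T$ has the law of the chain stopped at its $n$-th return to $o$. Algorithm 1 processes this path in the order $t=T-1,\dots,0$:

$$
\begin{aligned}
Y_t&=r_t+\gamma_tU_{t+1},\\
U_t&=\lambda Y_t+(1-\lambda)V_{t+1}(s_t),\\
V_t&=V_{t+1}+\alpha e_{s_t}\big(Y_t-V_{t+1}(s_t)\big).
\end{aligned}\tag{1}
$$

Here $V_T=V^{\rm in}$, $U_T=V^{\rm in}(o)$ and $V_0=V^{(n)}$. The errors $x_t=V_t-V^\pi$, $\tilde U_t=U_t-V^\pi(s_t)$ and $\tilde Y_t=Y_t-V^\pi(s_t)$ satisfy (1) with $\xi_t$ in place of $r_t$.

Given a number $b_0$ and weights $c_t$, define the *adjoint system* by $y_0=0$ and

$$
\begin{aligned}
p_t&=\lambda b_t+(1-\lambda)y_t(s_t),& z_t&=c_t+p_t,\\
y_{t+1}&=y_t+\alpha e_{s_t}\big(b_t-y_t(s_t)\big),& b_{t+1}&=\gamma_tz_t.
\end{aligned}\tag{2}
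$$

It runs forward in time, so $z_t$ is $\mathcal F_t$-measurable whenever the weights are adapted. Put $\mu=(1-\lambda)/\alpha$.

**Lemma 1.** On every path, and for any terminal data $U_T,V_T$,

$$b_0\tilde U_0+\sum_{t<T}c_t\tilde Y_t=\sum_{t<T}z_t\xi_t+b_T\tilde U_T+\mu y_T^\top x_T.\tag{3}$$

*Proof.* Substituting (1) and (2) gives

$$c_t\tilde Y_t+b_t\tilde U_t+\mu y_t^\top x_t=z_t\tilde Y_t+\mu y_{t+1}^\top x_{t+1}.$$

Use $z_t\tilde Y_t=z_t\xi_t+b_{t+1}\tilde U_{t+1}$ and sum over $t$. ∎

Thus $z_t$ is the weight that the estimate places on the noise $\xi_t$. The next lemma shows that each state conserves this weight and dissipates its square.

**Lemma 2.** With $\beta=\lambda^2+\alpha(1-\lambda)$, we have $\beta\le1$ and

$$p_t+\mu y_{t+1}(s_t)=b_t+\mu y_t(s_t),\tag{4}$$

$$p_t^2+\mu y_{t+1}(s_t)^2=b_t^2+\mu y_t(s_t)^2-(1-\beta)\big(b_t-y_t(s_t)\big)^2.\tag{5}$$

*Proof.* Let $\delta=b_t-y_t(s_t)$. Then $p_t=b_t-(1-\lambda)\delta$ and $y_{t+1}(s_t)=y_t(s_t)+\alpha\delta$. Expand, using $1-\beta=(1-\lambda)(1+\lambda-\alpha)\ge0$. ∎

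Write $\sum^u$ for a sum over the times $t<T$ with $s_t=u$. If $b_0\ge0$ and all $c_t\ge0$, then every variable in (2) is nonnegative. Telescoping (4) and (5) then gives, for every $T$ and $u$,

$$\sum\nolimits^u p_t\le\sum\nolimits^u b_t,\qquad \sum\nolimits^u p_t^2\le\sum\nolimits^u b_t^2.\tag{6}$$

**Lemma 3.** Let $b_0\ge0$, and let $c_t\ge0$ be adapted with $b_0+\sum_tc_t\le1$. For a stopping time $T\le\infty$, put $q(u)=\mathbb E\sum^uz_t^2$. Then:

1. $z_t\in[0,1]$ and $\mathbb E\sum_{t\ge0}z_t<\infty$. Moreover, $b_t+\mu\mathbf 1^\top y_t$ lies in $[0,1]$ and tends to zero almost surely.
2. $\sum_{t<T}z_t\xi_t$ has mean zero and variance $q^\top\sigma^2$.
3. $\mathbb E\sum^u_{t>0}b_t^2\le(B^\top q)(u)$, with equality if $T=\infty$ or $b_T=0$.
4. If $q\le\chi e_s+B^\top q$, then $q^\top\sigma^2\le\chi\nu(s)$.

The proof is given in Appendix A.

## 5. Finite-Time Error Analysis: Final Iteration

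Let $\mathcal E_n^\lambda(s)=\mathbb E\big(V^{(n)}(s)-V^\pi(s)\big)^2$.

**Theorem 1.** Fix a state $s$ and put $\rho=(1-\alpha)(1-1/G_{ss})$.

1. For every initial table, the limit $\mathcal E_\infty^\lambda(s)$ exists, and
$$\mathcal E_\infty^\lambda(s)\le\mathcal E_\infty^1(s)=\frac{\alpha}{2-\alpha}\cdot\frac{1+\rho}{1-\rho}\,\nu(s).$$
2. If the task is episodic and $V^{\rm in}=V^\pi$, then $\mathcal E_n^\lambda(s)\le\mathcal E_n^1(s)$ for every $n$.
3. If the task is undiscounted and $\lambda=\alpha$, then $\mathcal E_\infty^\lambda(s)\le\frac{\alpha}{2-\alpha}\nu(s)$. The right-hand side is the steady-state error of constant-α first-visit MC.

*Proof.* Let $\omega_t=\alpha(1-\alpha)^{\#\{j<t:\,s_j=s\}}$. Take $b_0=0$ and $c_t=\omega_t1\{s_t=s\}$. Unrolling the updates at $s$ gives

$$x_0(s)=\sum_{t<T}c_t\tilde Y_t+(\omega_T/\alpha)\,x_T(s).$$

By (3), $x_0(s)$ equals $\sum_{t<T}z_t\xi_t$ plus a remainder of size at most

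$$\big(\omega_T/\alpha+b_T+\mu\mathbf 1^\top y_T\big)\|V^{\rm in}-V^\pi\|_\infty .$$

The remainder vanishes in statement 2. In general, it tends to zero in $L^2$ by Lemma 3. It therefore suffices to bound $q^\top\sigma^2$, with $T=\infty$ in statements 1 and 3.

Put $C=\mathbb E\sum_{t<T}c_t^2$, which does not depend on $\lambda$, and put $a(u)=\mathbb E\sum^u\omega_tz_t$. Since $\omega_t$ is nonincreasing, (6) and summation by parts give $\sum^u\omega_tp_t\le\sum^u\omega_tb_t$. Using $b_{t+1}=\gamma_tz_t$ and conditioning on $\mathcal F_t$, we obtain

$$a\le Ce_s+\tilde A^\top a,$$

where $\tilde A$ is $A$ with row $s$ multiplied by $1-\alpha$. The first-return loops at $s$ have total $A$-weight $1-1/G_{ss}$, and hence total $\tilde A$-weight $\rho$. Thus $a(s)\le C/(1-\rho)$.

Next, $z_t^2=p_t^2+2c_tz_t-c_t^2$. By (6) and Lemma 3,

$$q\le(2a(s)-C)e_s+B^\top q,\qquad\text{so}\qquad q^\top\sigma^2\le C\,\frac{1+\rho}{1-\rho}\,\nu(s).$$

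For $\lambda=1$ we have $p_t=b_t$. Every inequality above is then an equality if $T=\infty$ or the task is episodic. Since $C=\alpha/(2-\alpha)$ for $T=\infty$, statements 1 and 2 follow.

For statement 3, we have $B=A$. Put $\chi=q(s)/G_{ss}$ and $w=q-\chi G^\top e_s$. Then $w(s)=0$, and $w\le A^\top w$ off $s$. Principal submatrices of $A$ are nonnegative and Schur stable, so $w\le0$. That is,

$$q\le\chi G^\top e_s.\tag{7}$$

It remains to show that $\chi\le\alpha/(2-\alpha)$. Define $m_t=\mu y_t+b_te_{s_t}+(\omega_t/\alpha)e_s$. For $\lambda=\alpha$, (2) and (4) give

$$m_0=e_s,\qquad z_t=\alpha m_t(s_t),\qquad m_{t+1}=m_t+z_t(\gamma_te_{s_{t+1}}-e_{s_t}).$$

Consider the auxiliary reward $1\{s_t=s\}$, with noise $\xi'_t$ and noise variance $\sigma'^2$. Its value function is $Ge_s$. Its return from $s$ is geometric, with variance $G_{ss}(G_{ss}-1)$.

The bounded process $L_t=m_t^\top Ge_s$ starts at $G_{ss}$, tends to zero, and has increments $z_t(\xi'_t-1\{s_t=s\})$. When $s_t=s$, it satisfies $L_t\ge G_{ss}z_t/\alpha$. Summing the expected increments of $L_t^2$ and using (7),

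$$
\begin{aligned}
G_{ss}^2&=2\,\mathbb E\sum\nolimits^sz_tL_t-q(s)-q^\top\sigma'^2\\
&\ge\chi\Big(\frac{2G_{ss}^2}{\alpha}-G_{ss}-G_{ss}(G_{ss}-1)\Big)=\chi\,G_{ss}^2\,\frac{2-\alpha}{\alpha}.
\end{aligned}
$$

This proves statement 3. ∎

Theorem 1 compares the noise of the two methods at equal step-sizes. It does not by itself compare data efficiency, because TD may forget its initial table more slowly. For that comparison we need the following companion bound, proved in Appendix B.

**Lemma 4.** Run (1) on a chain with $s_0=u$, with deterministic $T$ and fixed terminal data. As $T\to\infty$, $U_0$ and $Y_0$ converge in $L^2$. Both limits have mean $V^\pi(u)$, and their variances are at most $\beta\nu(u)$ and $\nu(u)$, respectively. If $A$ is nilpotent, $\beta$ can be replaced by

$$\beta_0=\lambda^2+(1-\lambda)^2\frac{\alpha}{2-\alpha}.$$

## 6. Finite-Time Error Analysis: Averaged Iteration

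Let $k=n/d(o)$ be the expected number of transitions in $n$ episodes, so that $\mathbb EN_n(s)=kd(s)$. We measure the error by

$$\Delta_n(s)=\frac{N_n(s)}{kd(s)}\big(\bar V_n(s)-V^\pi(s)\big),$$

with $\Delta_n(s)=0$ if $N_n(s)=0$. The prefactor removes the random denominator and tends to one almost surely.

Let $\mathbb P_d$ be the law of the two-sided stationary process, and let $\mathbb P_o$ be this law conditioned on $s_0=o$. Define the MC eligibility trace and two covariance matrices:

$$\zeta=\sum_{j\ge0}\gamma_{-1}\cdots\gamma_{-j}D^{-1}e_{s_{-j}},$$

$$\Sigma_{\rm MC}=\mathbb E_d\big[\sigma^2(s_0)\zeta\zeta^\top\big],\qquad \Sigma_*=G\operatorname{diag}\big(\sigma^2(u)/d(u)\big)G^\top .$$

The matrix $\Sigma_*$ is the limiting covariance of batch TD and the local asymptotic minimax benchmark [11, 12]. Our proofs use only its definition.

**Lemma 5.** For all $s$ and $u$,

$$\mathbb E_d[\zeta\mid s_0=u]=\frac{Ge_u}{d(u)},\qquad \mathbb E_d[\zeta(s)^2\mid s_0=u]\le\frac{2G_{ss}^2}{d(s)^2},\qquad [\Sigma_{\rm MC}]_{ss}=\frac{(2G_{ss}-1)\nu(s)}{d(s)}.$$

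The proof is given in Appendix C. The first identity implies

$$\Sigma_{\rm MC}=\Sigma_*+\sum_ud(u)\sigma^2(u)\operatorname{Cov}_d(\zeta\mid s_0=u).\tag{8}$$

The inefficiency of MC therefore comes entirely from the fluctuation of its trace.

**Theorem 2.** Under Assumption 1, the following hold for every initial table.

1. There is a matrix $\Sigma$ such that $k\,\mathbb E\Delta_n\Delta_n^\top\to\Sigma$ and $\sqrt k(\bar V_n-V^\pi)\Rightarrow\mathcal N(0,\Sigma)$. It satisfies
$$\Sigma_*\preceq\Sigma\preceq(1-\beta)\Sigma_*+\beta\Sigma_{\rm MC}.\tag{9}$$
2. For every $n\ge1$ and every $s$,
$$\|\Delta_n(s)\|_{L^2}\le\sqrt{\frac{\Sigma_{ss}}k}+\frac{\sqrt2\,G_{ss}}{kd(s)}\Big(1+\frac{(1-\lambda)|\mathcal S|}{\alpha}\Big)\|V^{\rm in}-V^\pi\|_\infty.\tag{10}$$
3. For $\lambda=1$ we have $\Sigma=\Sigma_{\rm MC}$. If the task is also episodic, then $k\,\mathbb E\Delta_n\Delta_n^\top=\Sigma_{\rm MC}$ for every $n$.
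4. On acyclic tasks, (9) holds with $\beta_0$ in place of $\beta$. For every $(\alpha,\lambda)$, this constant is the best possible.

When $\beta<1$, TD is thus strictly better than MC in every direction in which MC is not already optimal.

*Proof.* Fix a vector $f$ and put $\varphi=D^{-1}f$. Take $b_0=0$ and $c_t=\varphi(s_t)$. Lemma 1 gives

$$kf^\top\Delta_n=\sum_{t<T}z_t\xi_t+b_T\tilde U_T+\mu y_T^\top x_T.\tag{11}$$

*Step 1: self-duality.* Set $Y_t^*=\varphi(s_t)+b_t$, $U_t^*=z_t$ and $V_t^*=\varphi+y_{t+1}$. Then (2) becomes

$$
\begin{aligned}
Y_t^*&=\varphi(s_t)+\gamma_{t-1}U_{t-1}^*,\\
U_t^*&=\lambda Y_t^*+(1-\lambda)V_{t-1}^*(s_t),\\
V_t^*&=V_{t-1}^*+\alpha e_{s_t}\big(Y_t^*-V_{t-1}^*(s_t)\big),
\end{aligned}
$$

with $U_{-1}^*=0$ and $V_{-1}^*=\varphi$. This is (1) for the reversed path, with reward $\varphi$.

Under $\mathbb P_d$, the sequence $s_0,s_{-1},\dots$ is a Markov chain with transition matrix $D^{-1}P^\top D$, and its return is $f^\top\zeta$. It satisfies Assumption 1. Its discounted transition matrix is $D^{-1}A^\top D$, which is nilpotent whenever $A$ is.

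*Step 2: the stationary adjoint.* Start (2) from zero at time $-j$ and let $j\to\infty$. If $f\ge0$, the variables at each fixed time are nondecreasing in $j$, because (2) has nonnegative coefficients. Call their limits $\bar z_t,\bar b_t,\bar y_t$. These are stationary functions of the past, and Lemma 4 for the reversed chain shows that they are finite. Extend them linearly to all $f$. The same lemma gives

$$\mathbb E_d[\bar z_0\mid s_0]=\mathbb E_d[f^\top\zeta\mid s_0],\qquad \operatorname{Var}_d(\bar z_0\mid s_0)\le\beta\operatorname{Var}_d(f^\top\zeta\mid s_0).$$

Define $\Sigma$ by $f^\top\Sigma f=\mathbb E_d[\sigma^2(s_0)\bar z_0^2]$. Then

$$f^\top\Sigma f=f^\top\Sigma_*f+\sum_ud(u)\sigma^2(u)\operatorname{Var}_d(\bar z_0\mid s_0=u).$$

Comparison with (8) proves (9), with $\beta_0$ on acyclic tasks.

*Step 3: finite time.* Kac's cycle formula states that $\mathbb E_o\sum_{t<T}F_t=k\,\mathbb E_dF_0$ whenever $F_t$ are the time shifts of a nonnegative function of the path. Take $f=e_s$. Since $0\le z_t\le\bar z_t$, the martingale in (11) has second moment at most $k\Sigma_{ss}$.

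The other terms in (11) have size at most

$$(\bar b_T+\mu\mathbf 1^\top\bar y_T)\|V^{\rm in}-V^\pi\|_\infty.$$

Under $\mathbb P_o$, the pair $(\bar b_T,\bar y_T)$ has the law of $(\bar b_0,\bar y_0)$. We have $0\le\bar b_0\le\varphi(s_0)+\bar b_0$, and the right-hand side is the limit of $Y_0^*$. By Lemmas 4 and 5, the conditional $L^2$ norm of $\bar b_0$ given $s_0=u$ is at most $\sqrt2G_{ss}/d(s)$.

The entry $\bar y_0(u)$ is an average, with weights $\alpha(1-\alpha)^j$, of the values of $\bar b$ at past visits to $u$. By the strong Markov property of the reversed chain, each of these values has the law of $\bar b_0$ given $s_0=u$. Minkowski's inequality now yields (10).

*Step 4: limits.* Let $f\ge0$. The expected sum of $(\bar z_t-z_t)^2$ over the $i$-th excursion of the path tends to zero as $i\to\infty$. To see this, shift that excursion to the origin and apply dominated convergence. Hence

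$$k^{-1}\,\mathbb E_o\sum_{t<T}(\bar z_t-z_t)^2\to0.$$

By linearity and Step 3, for every $f$,

$$\sqrt k\,f^\top\Delta_n-k^{-1/2}\sum_{t<T}\bar z_t\xi_t\to0\quad\text{in }L^2.$$

The second term has variance $f^\top\Sigma f$ by Kac's formula, which proves convergence of the second moments. Since $T/k\to1$, the ergodic theorem gives convergence of its summed conditional variances and the conditional Lindeberg condition. The martingale central limit theorem and $N_n(s)/(kd(s))\to1$ complete statement 1.

*Step 5: equality cases.* For $\lambda=1$, we have $\bar z_0=f^\top\zeta$. If the task is also episodic, then $z_t=\bar z_t$ and $b_T=\mu=0$. This proves statement 3.

For sharpness, consider the undiscounted task $o\to i\to w\to o$, where $i$ is uniform on $m\ge2$ states and only the last reward is random. Then $\sigma^2$ is supported on $w$, and the values of $\bar b$ at successive visits to $w$ are i.i.d. The variable $\bar z$ combines them with weights $\lambda$ and $(1-\lambda)\alpha(1-\alpha)^j$, $j\ge0$. The squares of these weights sum to $\beta_0$, so $\Sigma=(1-\beta_0)\Sigma_*+\beta_0\Sigma_{\rm MC}$. Here $[\Sigma_{\rm MC}]_{ii}=m[\Sigma_*]_{ii}>0$, so no smaller constant works. ∎

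## 7. Finite-Time Error Analysis: Every Sample Size

The initialization term in (10) cannot be dropped for constant parameters. On a line of $H$ states, online TD(0) needs about $H$ episodes before the last reward affects the first state. Count-based step-sizes remove this obstruction.

**Theorem 3.** Consider an acyclic task whose episodes have at most $H$ transitions. Fix $\varepsilon>0$ and put $h=2H/\varepsilon$. At the $j$-th update of each state, use

$$\alpha=\lambda=\alpha_j:=\frac{h+1}{h+j}.$$

The following hold for every $n\ge1$, every state $s$ and every initial table.

1. Given $N_n(s)=N\ge1$, the estimate $\bar V_n(s)$ is unbiased and has variance at most $e^{\varepsilon/2}\nu(s)/N$. The corresponding MC variance is $\nu(s)/N$.
2. With $\beta_u=\dfrac{\log(1+kd(u)/h)}{kd(u)/h}\le1$,
$$k\,\mathbb E\Delta_n(s)^2\le e^\varepsilon\Big([\Sigma_*]_{ss}+\sum_u\beta_u\,d(u)\sigma^2(u)\operatorname{Var}_d(\zeta(s)\mid s_0=u)\Big).\tag{12}$$

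By (8), the parenthesis never exceeds $[\Sigma_{\rm MC}]_{ss}$, and it converges to $[\Sigma_*]_{ss}$ at rate $O(\log k/k)$. Each state's share of the MC inefficiency shrinks once that state has about $h$ expected visits, however rare the other states are.

The proof applies the next lemma twice, once in each direction of time. Number the visits to each state $u$ as $1,\dots,N(u)$, in episode order.

**Lemma 6.** Take $n$ independent trajectories of a Markov reward process on a directed acyclic graph. Suppose each has at most $H$ states and ends with a step of discount zero. Let $M^u\ge0$ be a square matrix determined by $N(u)$, with row sums at most $1$ and column sums at most $\theta$, where $\theta\ge1$. Suppose that

$$\tilde Y_i(u)=\xi_i(u)+\gamma(u,u')\tilde U_{i'}(u'),\qquad \tilde U(u)=M^u\tilde Y(u),$$

where $(u',i')$ is the visit following $(u,i)$. Let $c$ be a vector determined by $N(s)$.

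Then, given $N(s)$, the variable $c^\top\tilde Y(s)$ has mean zero and variance

$$\sum_u\sigma^2(u)\,\mathbb E\big[\|z(u)\|_2^2\mid N(s)\big]\le\theta^{H-1}\|c\|_2^2\,\nu(s).$$

Here $z(s)=c$, and $z(u)=(M^u)^\top b(u)$ for $u\ne s$. The entry $b_i(u)$ is the discount of the step entering $(u,i)$ times the value of $z$ at the preceding visit, or zero if there is none.

The proof is given in Appendix D.

*Proof of Theorem 3.* Since $\alpha_1=1$, we have $U(u)=WY(u)$ at each state, where

$$W_{ji}=\alpha_i\prod_{l=i+1}^j(1-\alpha_l),\qquad i\le j\le N(u).$$

The rows of $W$ sum to one, and $W_{ji}\le\alpha_i$. The column sums satisfy $C_i=(h+1+iC_{i+1})/(h+i)$, with $C_{N(u)+1}=0$. Backward induction gives $C_i\le\theta:=1+1/h$. Lemma 6 with $M^u=W$ and $c=\mathbf 1/N$ proves statement 1.

For statement 2, take $c=\mathbf 1/d(s)$. Then

$$k^2\,\mathbb E\Delta_n(s)^2=\sum_u\sigma^2(u)\,\mathbb E\|z(u)\|_2^2.\tag{13}$$

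Read backward, the episodes are independent trajectories of the reversed chain, ending at $o$. Give this process the reward $\varphi=e_s/d(s)$. Its value function is $g(u)=G_{su}/d(u)\ge0$, and its return variance is $\tau^2(u)=\operatorname{Var}_d(\zeta(s)\mid s_0=u)$. Put $M=W^\top/\theta$ and define

$$\hat Y(u)=\varphi(u)\mathbf 1+\hat b(u),\qquad \hat z(u)=g(u)\mathbf 1+M\big(\hat Y(u)-g(u)\mathbf 1\big),$$

where $\hat b$ is obtained from $\hat z$ as $b$ is from $z$.

All row and column sums of $M$ are at most one, and row $i$ has squared norm at most $\alpha_i$. Lemma 6 for the reversed process, with $c$ equal to that row, gives

$$\mathbb E[\hat z_i(u)^2\mid N(u)]\le g(u)^2+\alpha_i\tau^2(u).\tag{14}$$

We next compare $z$ with $\hat z$. Since $g\ge0$, induction along the graph gives $\hat z(u)\ge M\hat Y(u)\ge0$. At $s$ we have $g(s)=\varphi(s)$, so $\hat z(s)\ge g(s)\mathbf 1=z(s)$. At every other state, $z(u)=\theta Mb(u)$. Induction on the length of the longest path from $o$ to $u$ therefore gives

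$$0\le z(u)\le\theta^{H-1}\hat z(u).$$

Finally, Jensen's inequality gives

$$\mathbb E\sum_{i\le N(u)}\alpha_i\le(h+1)\log(1+kd(u)/h)=\theta\,kd(u)\beta_u .$$

Insert these bounds and (14) into (13). Since $\sum_ud(u)\sigma^2(u)g(u)^2=[\Sigma_*]_{ss}$ and $\theta^{2H-1}\le e^\varepsilon$, we obtain (12). ∎

## 8. Comparative Analysis

Table 1 summarizes the closest results.

**Table 1.** Analyses of TD and their relation to MC.

| Work | TD estimator | Data | Comparison with MC |
|---|---|---|---|
| [4] | incremental, any $\alpha\in(0,1)$ | i.i.d. transitions | none |
| [5] | incremental | episodes | on examples |
| [8] | batch | acyclic episodes | every sample size |
| [9] | batch | episodes | asymptotic |
| Theorems 1, 2 | incremental, any $\alpha\in(0,1]$ | episodes or one trajectory | uniform over tasks, up to the initialization term |
| Theorem 3 | incremental, count-based | acyclic episodes | every sample size, factor $e^\varepsilon$ |

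### 8.1. Comparison with [4]

Take a constant discount, $|r_t|\le1$ and $\|V^{\rm in}\|_\infty\le1$, as in [4]. Theorem 2 and Lemma 5 give

$$\|\Delta_n(s)\|_{L^2}\le\sqrt{\frac{2}{k\,d(s)(1-\gamma)^3}}+\frac{6|\mathcal S|}{\alpha k\,d(s)(1-\gamma)^2}.$$

The averaged-iterate bound of [4] assumes i.i.d. transitions and has a floor of order $\sqrt\alpha$. The bound above holds for backward sweeps of a Markov trajectory and tends to zero for every fixed $\alpha$. Its leading term involves only the visit frequency of the state being estimated.

### 8.2. Comparison with [8, 9, 10, 12]

The dominance results of [8, 9] concern batch TD, which stores transition counts and solves a linear system. Theorems 2 and 3 recover nearly all of its advantage with constant work per transition. The memory is $O(|\mathcal S|)$ plus one episode, as for MC. Unlike [10], Theorem 3 needs no choice of a well-visited set of states.

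The analysis in [12] reaches $\Sigma_*$ with step-sizes that are small relative to the mixing time and the conditioning. Inequality (9) holds at every step-size, with a constant that does not depend on the task. By (10), choosing $\lambda=0$ and $\alpha=k^{-1/3}$ also attains $[\Sigma_*]_{ss}$ in the limit.

### 8.3. Comparison with the online order and with first-visit MC

On tasks with cycles, Theorem 2 fails for online TD(0), in line with the bias studied in [15]. Let the states be i.i.d. uniform on $\{-1,1\}$, with $r_t=s_t$ and a constant $\gamma\in(0,1)$. Then $V^\pi(s)=s$. For the online iterates, put $u_t=\mathbb E[s_tV_t(s_t)]$ and $v_t=\mathbb E[-s_tV_t(-s_t)]$. Conditioning on whether the state changes gives

$$2u_{t+1}=(1-\alpha+\alpha\gamma)u_t+v_t+\alpha,\qquad 2v_{t+1}=(1-\alpha)u_t+(1-\alpha\gamma)v_t+\alpha.$$

The iterates are bounded, so the Cesàro means of $(u_t,v_t)$ converge to the unique fixed point. Its first coordinate is

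$$\frac{2+\alpha\gamma}{2+\alpha\gamma(1-\gamma)}>1.$$

The averaged online estimate is therefore inconsistent for every constant $\alpha$.

First-visit and every-visit MC [23] coincide on acyclic tasks. On an undiscounted task with cycles, first-visit MC has limiting variance $F=G_{ss}\nu(s)/d(s)$. Lemma 5 gives $[\Sigma_{\rm MC}]_{ss}\le2F$. The bound $G_{su}/d(u)\le G_{ss}/d(s)$ from Appendix C gives $[\Sigma_*]_{ss}\le F$. Hence

$$\Sigma_{ss}\le(1-\beta)[\Sigma_*]_{ss}+2\beta F\le(1+\beta)F.$$

Against first-visit MC on such tasks, the averaged comparison thus holds up to the factor $1+\beta$.

## Conclusion

For tabular policy evaluation with backward sweeps, bootstrapping never increases the steady-state error or the limiting covariance relative to every-visit MC. With averaging, it closes an explicit, task-independent fraction of the gap to the optimal covariance. On acyclic tasks these statements cover online TD(λ), and count-based step-sizes extend the comparison to every sample size. The reason is that the weights TD places on the noise are themselves TD estimates of the mean MC trace. Extending Theorem 3 to tasks with cycles, and identifying the function approximators for which (9) survives, remain open.

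## Appendix A. Proof of Lemma 3

By (4),

$$b_{t+1}+\mu\mathbf 1^\top y_{t+1}\le z_t+\mu\mathbf 1^\top y_{t+1}=c_t+b_t+\mu\mathbf 1^\top y_t.$$

This gives both bounds by one.

For a deterministic finite horizon, put $\ell(u)=\mathbb E\sum^uz_t$. The first inequality in (6) gives $\ell\le\mathbf 1+A^\top\ell$. Hence $\ell\le G^\top\mathbf 1$, uniformly in the horizon, and $\mathbb E\sum_tz_t<\infty$. In particular, $b_t\to0$ almost surely. Each state is visited infinitely often, and $y_t(u)$ is an exponential average of the values of $b$ at $u$. Therefore $y_t\to0$, which proves statement 1.

Statement 2 is the orthogonality of martingale differences. For statement 3, conditioning on $\mathcal F_t$ gives

$$\mathbb E\sum_{t<T}b_{t+1}^2\,1\{s_{t+1}=u\}=\mathbb E\sum_{t<T}z_t^2B_{s_tu}=(B^\top q)(u).$$

The sum on the left exceeds $\sum^u_{t>0}b_t^2$ only by the term containing $b_T$. For statement 4, iteration gives $q\le\chi(I-B^\top)^{-1}e_s$, and Sobel's formula finishes the proof. ∎

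## Appendix B. Proof of Lemma 4

For $U_0$, take $b_0=1$ and $c_t=0$. By (3) and Lemma 3, $\tilde U_0$ converges in $L^2$ to $\sum_{t\ge0}z_t\xi_t$. This limit has mean zero and variance $q^\top\sigma^2$.

Sum (5) over the visits to a state $v$, and keep the dissipation at $t=0$, which equals $1-\beta$. This gives

$$\sum\nolimits^vz_t^2\le\beta\,1\{v=u\}+\sum\nolimits^v_{t>0}b_t^2.$$

Thus $q\le\beta e_u+B^\top q$, and the variance is at most $\beta\nu(u)$.

If $t>0$ and $b_t>0$, then by induction the graph of $A$ contains a path of positive length from $u$ to $s_t$. When $A$ is nilpotent, $b_t$ therefore vanishes at all later visits to $u$. It follows that

$$q(u)=\lambda^2+(1-\lambda)^2\sum_{j\ge0}\alpha^2(1-\alpha)^{2j}=\beta_0,$$

and hence $q\le\beta_0e_u+B^\top q$.

For $Y_0$, take $b_0=0$, $c_0=1$ and $c_t=0$ for $t>0$. Then $p_0=0$ and $z_0=1$, so (6) gives $q\le e_u+B^\top q$. The rest of the argument is unchanged. ∎

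## Appendix C. Proof of Lemma 5

Stationarity gives

$$\mathbb E_d[\zeta(s)1\{s_0=u\}]=\sum_j[A^j]_{su}=G_{su},$$

which is the first claim.

The variable $X=d(s)\zeta(s)$ is the discounted number of visits to $s$ by the reversed chain. The strong Markov property at the first visit gives

$$\mathbb E_d[X\mid s_0=u]\le\mathbb E_d[X\mid s_0=s]=G_{ss}.$$

Bound $X^2$ by twice the sum over pairs of visit times $j\le j'$, and apply the Markov property at time $j$. This yields

$$\mathbb E_d[X^2\mid s_0=u]\le2G_{ss}\,\mathbb E_d[X\mid s_0=u]\le2G_{ss}^2.$$

For the last claim, write $\zeta(s)=c+\gamma_{-1}\zeta'(s)$, where $c=1\{s_0=s\}/d(s)$ and $\zeta'$ is the trace one step earlier. Then

$$\zeta(s)^2=\gamma_{-1}^2\zeta'(s)^2+2c\,\zeta(s)-c^2.$$

The vector $q(u)=\mathbb E_d[\zeta(s)^2\,1\{s_0=u\}]$ therefore satisfies

$$q=B^\top q+\frac{2G_{ss}-1}{d(s)}\,e_s.$$

By Sobel's formula, $[\Sigma_{\rm MC}]_{ss}=q^\top\sigma^2=(2G_{ss}-1)\nu(s)/d(s)$. ∎

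## Appendix D. Proof of Lemma 6

Order the states topologically. Repeated substitution gives

$$c^\top\tilde Y(s)=\sum_uz(u)^\top\xi(u),$$

where $z(u)=0$ for states preceding $s$.

Let $\mathcal H_u$ be generated by the initial states and by all transitions and rewards out of states preceding $u$. It determines which trajectories visit $u$, and it determines $b(u)$ and $z(u)$. Given $\mathcal H_u$, the transitions and rewards out of $u$ are i.i.d. with their original law. Conditionally on $N(s)$, the terms $z(u)^\top\xi(u)$ are therefore centered and orthogonal. This proves the formulas for the mean and the variance.

Put $q(u)=\mathbb E[\|z(u)\|_2^2\mid N(s)]$. The same conditioning gives $\mathbb E[\|b(u)\|_2^2\mid N(s)]=(B^\top q)(u)$. The Cauchy–Schwarz inequality and the row and column bounds give $\|(M^u)^\top b\|_2^2\le\theta\|b\|_2^2$. Hence

$$q\le\|c\|_2^2\,e_s+\theta B^\top q.$$

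Since $B^H=0$, iteration yields

$$q^\top\sigma^2\le\|c\|_2^2\sum_{j<H}\theta^j(B^j\sigma^2)(s)\le\theta^{H-1}\|c\|_2^2\,\nu(s).$$

∎
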